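\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A.\arabic{assumption}}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Short Proof of the Primal Iteration-Complexity\\ of Alternating Minimization Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Tran-Dinh's bounds on the objective residual and the feasibility gap of the averaged primal sequence in the smoothed, accelerated alternating minimization algorithm (AMA). The proof uses no dual function. The optimality conditions of the two subproblems give one inequality between values of the Lagrangian, and a weighted sum of this inequality telescopes. The argument also covers the non-accelerated method and the strongly convex case. The original statement needs a few corrections, notably a factor $\sqrt2$ in one term. We show by examples that each correction is necessary and that this factor is the best possible. The convergence rates and the order of the iteration-complexity are unchanged.

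\medskip
\noindent\textbf{Keywords:} Alternating minimization algorithm $\cdot$ primal averaging $\cdot$ smoothing $\cdot$ acceleration $\cdot$ iteration-complexity
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper revisits the primal convergence analysis of the alternating minimization algorithm (AMA) for the two-block convex program
\begin{equation}\label{eq:prob}
f^\star:=\min_{u\in\Uc,\ v\in\Vc}\big\{f(x):=g(u)+h(v)\ :\ Au+Bv=c\big\},
\end{equation}
where $x:=(u,v)$. Here $g$ and $h$ are proper closed convex functions on $\R^{p_1}$ and $\R^{p_2}$, the sets $\Uc$ and $\Vc$ are nonempty, closed and convex, $A\ne0$ and $B$ are matrices with $n$ rows, and $c\in\R^n$.

AMA was introduced by Tseng \cite{Tseng91} for strongly convex $g$. Goldstein et al.\ \cite{GOSB} accelerated it and obtained a rate for the dual objective. Tran-Dinh \cite{TD} then removed the strong convexity assumption by Nesterov's smoothing \cite{Nes05} and considered a weighted average of the primal iterates. The main result there, \cite[Theorem~2]{TD}, bounds the objective residual and the feasibility gap of this average, and shows that $\mathcal{O}(1/\epsilon)$ iterations bring both below $\epsilon$.

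The proof in \cite{TD} goes through the dual problem. It identifies AMA with forward-backward splitting by Fenchel conjugacy and invokes the Lipschitz continuity of a smoothed dual gradient. It then repeats the analysis of FISTA \cite{BT} with an affine model of the dual function and a free multiplier, translates the model back into primal terms, and optimizes over the multiplier. This route to primal rates goes back to Nesterov \cite{Nes05} and Tseng \cite{Tseng08}. Necoara and Patrascu \cite{NP} also argue through the dual function, for strongly convex $f$.

Other analyses are available for related methods. Tran-Dinh and Cevher \cite{TC} use a smoothed duality gap for a variant of AMA with a varying smoothness parameter; their bounds require both domains to be bounded. Sabach and Teboulle \cite{ST} work directly with the augmented Lagrangian, for a different acceleration scheme. Grimmer and Wang \cite{GW} extract primal-dual guarantees from existing convergence proofs of unconstrained methods.

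Our approach is to follow one explicit number $e_k$, the augmented Lagrangian at the current iterate. The two subproblems show that $e_k$ is a lower bound on the Lagrangian at the next multiplier, for every primal point. We apply this fact once per iteration, at the next primal iterate, and once at the end, at a solution. The sum of these inequalities gives the theorem.

\paragraph{Our contributions:} The paper provides the following.
\begin{itemize}
\item[a)] We give a self-contained proof of \cite[Theorem~2]{TD}, corrected as described below, with no additional assumption on the problem (Theorem~\ref{th:acc}). It needs no dual function, conjugacy, Lipschitz gradient, splitting equivalence, or free multiplier.
\item[b)] We deduce from the same two lemmas the estimates for the non-accelerated method (Theorem~\ref{th:plain}) and for strongly convex $g$ (Corollary~\ref{co:strong}).
\item[c)] We show that the theorem fails as printed, and we determine the best constant in the affected term.
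\end{itemize}

Our statement differs from the printed one in three respects, and Appendix~\ref{app:ex} shows that none of them can be avoided. First, a factor $2$ is lost between (30) and (31) of \cite{TD}, and again in the accelerated case. Restoring it changes the constant under the square root from $1$ to $2$ in Theorem~\ref{th:plain}, and from $4$ to $8$ in Theorem~\ref{th:acc}. The final estimates in the proof of \cite[Theorem~2]{TD}, for the tuned smoothness parameter, nevertheless hold with their original constants (Remark~\ref{re:tuned}). Second, with $D$ the prox-diameter of $\Uc$, we obtain accuracy $1.1\epsilon$ for the printed smoothness parameter $\gamma=\epsilon/D$. Accuracy $\epsilon$ requires a slightly smaller $\gamma$. Third, we take the step-size, the momentum term and the averaged $v$-iterate to be those used in the proof in \cite{TD}, which differ from, or are more specific than, those in its pseudocode (Remarks~\ref{re:sharp} and~\ref{re:steps}).

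Several ingredients are borrowed. The weights and the auxiliary sequence of Section~\ref{sec:acc} are those of Nesterov's method and FISTA \cite{Nes83,BT,Tseng08}. Reading the averaged residual as the displacement of a multiplier is an idea from \cite{NO,NP}. For strongly convex $f$, the recursion in the proof of Theorem~\ref{th:plain} is \cite[(24)]{NP}, where it is derived from dual smoothness. Lemma~\ref{le:avg} is a variant of \cite[Lemma~2]{TC}, and Lemma~\ref{le:key} is a primal form of the usual descent inequality. The simplification comes from using $e_k$ in place of the dual value, which reduces the link between these two lemmas to the expansion of one square.

\paragraph{Paper organization:}
Section~\ref{sec:frame} fixes the setting and reduces the primal bounds to one inequality. Sections~\ref{sec:plain} and~\ref{sec:acc} prove this inequality for the non-accelerated and accelerated methods. Section~\ref{sec:strong} treats strongly convex $g$, and Section~\ref{sec:concl} concludes. The appendices contain the proof of Lemma~\ref{le:key} and the examples.

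\section{Lagrangian framework and smoothing}\label{sec:frame}

We first state the assumptions and define the averaged sequence. All vector norms are Euclidean, and $\norm{A}$ is the spectral norm.

\subsection{The Lagrange multiplier}
Let $\Xc:=\Uc\times\Vc$, and let $r(x):=c-Au-Bv$ be the residual of the constraint.

\begin{assumption}\label{as:saddle}
Problem \eqref{eq:prob} has a solution $x^\star$ with finite value $f^\star$, and a multiplier $\lambda^\star\in\R^n$ such that
\begin{equation}\label{eq:saddle}
f^\star\le f(x)+\ip{\lambda^\star,r(x)}\qquad\text{for all }x\in\Xc.
\end{equation}
\end{assumption}

The Slater condition in \cite{TD} serves only to provide such a multiplier. As in \cite{TD}, the subproblems of the algorithms are taken to be solvable. Throughout, $\lambda^0\in\R^n$ is the initial multiplier and $R:=\norm{\lambda^0-\lambda^\star}$.

\subsection{The averaged primal sequence}
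Given points $x^i\in\Xc$ and weights $w_i>0$, we write $r^i:=r(x^i)$ and set
\begin{equation}\label{eq:avg}
S_k:=\sum_{i=0}^kw_i,\qquad \bar x^k:=\frac1{S_k}\sum_{i=0}^kw_ix^i,\qquad z^0:=\lambda^0,\qquad z^{k+1}:=z^k+w_kr^k.
\end{equation}
Since $r$ is affine, we have $z^{k+1}-\lambda^0=S_k\,r(\bar x^k)$.

\begin{definition}
For $\epsilon>0$, we call $x\in\Xc$ an \emph{$\epsilon$-solution} of \eqref{eq:prob} if the objective residual $|f(x)-f^\star|$ and the feasibility gap $\norm{r(x)}$ are both at most $\epsilon$.
\end{definition}

\subsection{The smoothed Lagrangian}
As in \cite{Nes05,TD}, we add to $g$ a multiple $\gamma>0$ of a prox-function $p$.

\begin{assumption}\label{as:prox}
The function $p$ is continuous, nonnegative and $\mu_p$-strongly convex on $\Uc$, with $\mu_p>0$. The prox-diameter $D:=\sup_{u\in\Uc}p(u)$ is finite.
\end{assumption}

Nonnegativity is the usual normalization, also used in \cite[(13)]{TD}. Choices of $\gamma$ that divide by $D$ presuppose $D>0$. We define
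\[
L:=\frac{\norm{A}^2}{\mu_p},\qquad F(x):=f(x)+\gamma p(u)-f^\star-\gamma D,\qquad \Lc(x,\lambda):=F(x)+\ip{\lambda,r(x)}.
\]
The constant in $F$ is chosen so that $\Lc(x^\star,\lambda)\le0$ for every $\lambda$. The next lemma identifies the one inequality that we need from the algorithms.

\begin{lemma}\label{le:avg}
Suppose that
\begin{equation}\label{eq:goal}
\sum_{i=0}^kw_iF(x^i)+\tfrac12\norm{z^{k+1}}^2-\tfrac12\norm{\lambda^0}^2\le0.
\end{equation}
Then, for every $S\in(0,S_k]$,
\begin{gather}
-\norm{\lambda^\star}\,\norm{r(\bar x^k)}\le f(\bar x^k)-f^\star\le\frac{\norm{\lambda^0}^2}{2S}+\gamma D,\label{eq:obj}\\
\norm{r(\bar x^k)}\le\frac{R+\sqrt{R^2+2\gamma DS}}{S}\le\frac{2R}{S}+\sqrt{\frac{2\gamma D}{S}}.\label{eq:feas}
\end{gather}
\end{lemma}

\begin{proof}
The upper bounds are nonincreasing in $S$, so we may take $S=S_k$. Using \eqref{eq:saddle} on the left, and Jensen's inequality, $p\ge0$ and \eqref{eq:goal} on the right, we get
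\[
\ip{\lambda^\star,\lambda^0-z^{k+1}}\le S_k\big(f(\bar x^k)-f^\star\big)\le\tfrac12\norm{\lambda^0}^2-\tfrac12\norm{z^{k+1}}^2+\gamma DS_k.
\]
This gives \eqref{eq:obj}. The inequality between the outer terms reads $\norm{z^{k+1}-\lambda^\star}^2\le R^2+2\gamma DS_k$. Since $S_k\norm{r(\bar x^k)}=\norm{z^{k+1}-\lambda^0}\le R+\norm{z^{k+1}-\lambda^\star}$, we obtain \eqref{eq:feas}.
\end{proof}

\section{The non-accelerated alternating minimization algorithm}\label{sec:plain}

Given a multiplier $\hat\lambda^k$ and a step-size $\eta_k>0$, one AMA step computes $x^k=(u^k,v^k)$ and $\lambda^{k+1}$ by
\begin{equation}\label{eq:ama}
\left\{\begin{aligned}
u^k&:=\argmin_{u\in\Uc}\big\{g(u)+\gamma p(u)-\ip{\hat\lambda^k,Au}\big\},\\
v^k&\in\argmin_{v\in\Vc}\big\{h(v)-\ip{\hat\lambda^k,Bv}+\tfrac{\eta_k}2\norm{c-Au^k-Bv}^2\big\},\\
\lambda^{k+1}&:=\hat\lambda^k+\eta_kr^k.
\end{aligned}\right.
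\end{equation}
The following lemma is all that we use about the two subproblems. It is the sum of their optimality conditions, as shown in Appendix~\ref{app:key}.

\begin{lemma}\label{le:key}
Let $0<\eta_k\le\gamma/L$. Then
\begin{equation}\label{eq:key}
e_k:=\Lc(x^k,\hat\lambda^k)+\frac{\eta_k}2\norm{r^k}^2\ \le\ \Lc(x,\lambda^{k+1})\qquad\text{for all }x\in\Xc.
\end{equation}
In particular, the choice $x=x^\star$ gives $e_k\le0$.
\end{lemma}

\begin{algo}[Primal-dual AMA \cite{TD}]\label{alg:plain}
Choose $\gamma>0$ and $\lambda^0\in\R^n$. For $k=0,1,\dots$:
\begin{enumerate}
\item Perform \eqref{eq:ama} with $\hat\lambda^k:=\lambda^k$ and $\eta_k:=\gamma/L$.
\item Form $\bar x^k$ by \eqref{eq:avg} with $w_k:=\eta_k$.
\end{enumerate}
\end{algo}

\begin{theorem}\label{th:plain}
For all $k\ge0$, Algorithm~\ref{alg:plain} satisfies
\begin{equation}\label{eq:th1}
\left\{\begin{aligned}
\norm{r(\bar x^k)}&\le\rho_k:=\frac{2LR}{\gamma(k+1)}+\sqrt{\frac{2LD}{k+1}},\\
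|f(\bar x^k)-f^\star|&\le\max\Big\{\frac{L\norm{\lambda^0}^2}{2\gamma(k+1)}+\gamma D,\ \norm{\lambda^\star}\rho_k\Big\}.
\end{aligned}\right.
\end{equation}
Consequently, for $\gamma=\epsilon/(2D)$, the point $\bar x^k$ is an $\epsilon$-solution whenever $k+1\ge2LDR_0^2/\epsilon^2$, where $R_0:=\max\{2,3\norm{\lambda^\star},2\norm{\lambda^0},2R\}$.
\end{theorem}

\begin{proof}
Here $z^i=\lambda^i=\hat\lambda^i$. Expanding $\norm{z^i+w_ir^i}^2$ and applying Lemma~\ref{le:key}, we get
\[
w_iF(x^i)+\tfrac12\norm{z^{i+1}}^2-\tfrac12\norm{z^i}^2=\eta_ie_i\le0.
\]
Summing over $i$ gives \eqref{eq:goal}, and Lemma~\ref{le:avg} with $S=\gamma(k+1)/L$ gives \eqref{eq:th1}. For the stated $\gamma$ and $k$ we have $S\ge R_0^2/\epsilon$. Hence $\rho_k\le2\epsilon/R_0\le\epsilon$, and the two entries of the maximum are at most $5\epsilon/8$ and $2\epsilon/3$.
\end{proof}

\begin{remark}\label{re:sharp}
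In place of $v^k$, both algorithms in \cite{TD} average a minimizer $\tilde v^k$ of $h(v)-\ip{\lambda^{k+1},Bv}$ over $\Vc$. By \eqref{eq:optv} below, $v^k$ is itself such a minimizer. The proof in \cite{TD} uses the same dual subgradient in its (21) and (25), which means that $B\tilde v^k=Bv^k$. Any such $\tilde v^k$ has $h(\tilde v^k)=h(v^k)$, so it also solves the second subproblem of \eqref{eq:ama} and is covered by our results. For other minimizers convergence can fail (Example~\ref{ex:select}).
\end{remark}

\section{The accelerated alternating minimization algorithm}\label{sec:acc}

The accelerated method performs the same step from an extrapolated multiplier.

\begin{algo}[Accelerated primal-dual AMA \cite{TD}]\label{alg:acc}
Choose $\gamma>0$ and $\lambda^0\in\R^n$. Set $\hat\lambda^0:=\lambda^0$ and $t_0:=1$. For $k=0,1,\dots$:
\begin{enumerate}
\item Perform \eqref{eq:ama} with $\eta_k:=\gamma/L$.
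\item Set $t_{k+1}:=\frac12\big(1+\sqrt{1+4t_k^2}\big)$ and $\hat\lambda^{k+1}:=\lambda^{k+1}+\frac{t_k-1}{t_{k+1}}(\lambda^{k+1}-\lambda^k)$.
\item Form $\bar x^k$ by \eqref{eq:avg} with $w_k:=\eta_kt_k$.
\end{enumerate}
\end{algo}

With $t_{-1}:=0$, Step 2 gives $t_k(t_k-1)=t_{k-1}^2$ and $t_k\ge t_{k-1}+\frac12$ for all $k\ge0$. We can now prove the main result.

\begin{theorem}\label{th:acc}
For all $k\ge0$, Algorithm~\ref{alg:acc} satisfies
\begin{equation}\label{eq:th2}
\left\{\begin{aligned}
\norm{r(\bar x^k)}&\le\rho_k:=\frac{8LR}{\gamma(k+1)(k+2)}+\sqrt{\frac{8LD}{(k+1)(k+2)}},\\
|f(\bar x^k)-f^\star|&\le\max\Big\{\frac{2L\norm{\lambda^0}^2}{\gamma(k+1)(k+2)}+\gamma D,\ \norm{\lambda^\star}\rho_k\Big\}.
\end{aligned}\right.
\end{equation}
Consequently, if
\[
k+1\ge\frac{\sqrt{2LD}}{\epsilon}\,R_0,\qquad\text{where }R_0:=\max\big\{4,\tfrac92\norm{\lambda^0},\tfrac92R,4\norm{\lambda^\star}\big\},
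\]
then $\bar x^k$ is an $\epsilon$-solution for every $\gamma\in\big[\frac{\epsilon}{2D},\frac{9\epsilon}{10D}\big]$, and a $1.1\epsilon$-solution for $\gamma=\frac{\epsilon}{D}$.
\end{theorem}

\begin{proof}
We have $z^i=t_i\hat\lambda^i-(t_i-1)\lambda^i$ for all $i$. This is clear for $i=0$, and it passes from $i$ to $i+1$ because
\begin{equation}\label{eq:z}
z^{i+1}=z^i+t_i\eta_ir^i=t_i\lambda^{i+1}-(t_i-1)\lambda^i=t_{i+1}\hat\lambda^{i+1}-(t_{i+1}-1)\lambda^{i+1}.
\end{equation}
Expanding $\norm{z^i+w_ir^i}^2$ and using that $\Lc(x^i,\cdot)$ is affine, we therefore get
\begin{equation}\label{eq:tele}
\begin{aligned}
w_iF(x^i)+\tfrac12\norm{z^{i+1}}^2-\tfrac12\norm{z^i}^2
&=\eta_it_i\big[\Lc(x^i,z^i)+\tfrac{\eta_it_i}2\norm{r^i}^2\big]\\
&=\eta_it_i\big[t_ie_i-(t_i-1)\Lc(x^i,\lambda^i)\big]\\
&\le\eta_i\big[t_i^2e_i-t_{i-1}^2e_{i-1}\big].
\end{aligned}
\end{equation}
The last step is the inequality $e_{i-1}\le\Lc(x^i,\lambda^i)$ of Lemma~\ref{le:key}; for $i=0$ the subtracted terms are absent. Since $\eta_i$ is constant, the right-hand sides for $i=0,\dots,k$ sum to $\eta_kt_k^2e_k\le0$. This is \eqref{eq:goal}. As $t_i\ge(i+1)/2$, Lemma~\ref{le:avg} applies with
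\[
S=\frac{\gamma(k+1)(k+2)}{4L}
\]
and gives \eqref{eq:th2}.

For $\gamma\ge\epsilon/(2D)$ and the stated $k$, we have $\frac{L}{\gamma(k+1)(k+2)}\le\epsilon/R_0^2$. Hence $\rho_k\le(\frac{16}9+2)\epsilon/R_0\le4\epsilon/R_0$, so both $\rho_k$ and $\norm{\lambda^\star}\rho_k$ are at most $\epsilon$. The first entry of the maximum is at most $\frac8{81}\epsilon+\gamma D\le\frac1{10}\epsilon+\gamma D$.
\end{proof}

\begin{remark}\label{re:tuned}
Let $N:=(k+1)(k+2)$, and suppose that $\bar R:=\max\{\norm{\lambda^0},R\}>0$. In \cite{TD}, the smoothness parameter is tuned to the iteration count by taking $\gamma=4\bar R\sqrt{L/(DN)}$. For this value $\gamma DS=4\bar R^2$, so the first bound in \eqref{eq:feas} is at most $4\bar R/S$. Lemma~\ref{le:avg} then gives
\[
\norm{r(\bar x^k)}\le4\sqrt{\frac{LD}{N}},\qquad |f(\bar x^k)-f^\star|\le\max\big\{\tfrac92\bar R,\,4\norm{\lambda^\star}\big\}\sqrt{\frac{LD}{N}}.
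\]
These are exactly the estimates from which \cite{TD} reads off the complexity $\mathcal{O}(\sqrt{LD}\,R_0/\epsilon)$.
\end{remark}

\begin{remark}\label{re:steps}
The pseudocode in \cite{TD} has $\lambda^{k+1}-\hat\lambda^k$ in the momentum term and allows any $\eta_k\in(0,\gamma/L]$. The proof there uses the FISTA term $\lambda^{k+1}-\lambda^k$ and the bound $\eta_k\ge\gamma/L$. Neither literal reading is compatible with the stated rate (Example~\ref{ex:main}).

Variable step-sizes do fit our proof. If $\eta_i\le\gamma/L$ is nonincreasing, then $-\eta_ie_{i-1}\le-\eta_{i-1}e_{i-1}$, so \eqref{eq:tele} still telescopes and \eqref{eq:obj}--\eqref{eq:feas} hold. Algorithm~\ref{alg:plain} needs no monotonicity. The condition $\eta_i\le\gamma/L$ may also be replaced by the line-search test \cite[(20)]{TD} with $L_i=1/\eta_i$, because this test is precisely the outer inequality of \eqref{eq:optu} below, for all $u\in\Uc$. In each case, if all step-sizes are at least $\gamma/L'$, both theorems hold with $L'$ in place of $L$.
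\end{remark}

\section{The strongly convex case}\label{sec:strong}

Let $g$ be $\mu_g$-strongly convex with $\mu_g>0$. We drop Assumption~\ref{as:prox} and run both algorithms without smoothing, that is, with $p:=0$, $D:=0$, $\gamma:=1$ and $L:=\norm{A}^2/\mu_g$. This recovers the estimates of \cite[Corollary~1]{TD} with no loss in the constants.

\begin{corollary}\label{co:strong}
Let $S:=\frac{\mu_g(k+1)}{\norm{A}^2}$ for Algorithm~\ref{alg:plain}, and $S:=\frac{\mu_g(k+1)(k+2)}{4\norm{A}^2}$ for Algorithm~\ref{alg:acc}. Then
\[
\norm{r(\bar x^k)}\le\frac{2R}{S},\qquad |f(\bar x^k)-f^\star|\le\frac1S\max\big\{\tfrac12\norm{\lambda^0}^2,\ 2\norm{\lambda^\star}R\big\}.
\]
Consequently, the two methods reach an $\epsilon$-solution in $\mathcal{O}(1/\epsilon)$ and $\mathcal{O}(1/\sqrt\epsilon)$ iterations, respectively.
\end{corollary}

\begin{proof}
The strong convexity of $p$ is used only in Lemma~\ref{le:key}, to make $g+\gamma p$ strongly convex with parameter $\eta_k\norm{A}^2$. This now holds because $\eta_k\norm{A}^2=\mu_g$. Hence \eqref{eq:th1} and \eqref{eq:th2} are valid with $D=0$.
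\end{proof}

\section{Concluding remarks}\label{sec:concl}

The primal guarantees of AMA, with or without acceleration and smoothing, follow from the single inequality \eqref{eq:key}. Without acceleration, we evaluate it at a solution in every iteration. With acceleration, we evaluate it at the next iterate and use the solution only once. Although the argument is short, its constant in the smoothing term of \eqref{eq:th2} cannot be improved. It also shows that the additional minimization over $\Vc$ in each iteration of \cite{TD} can be omitted, as it is in the method of \cite{TC}.

\appendix

\section{Appendix: The proof of Lemma~\ref{le:key}}\label{app:key}

Fix $x=(u,v)\in\Xc$ and let $g_\gamma:=g+\gamma p$. The first subproblem of \eqref{eq:ama} is strongly convex with parameter $\gamma\mu_p\ge\eta_k\norm{A}^2$, and $u^k$ is its minimizer. Hence
\begin{equation}\label{eq:optu}
\begin{aligned}
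g_\gamma(u)-g_\gamma(u^k)&\ge\ip{\hat\lambda^k,A(u-u^k)}+\tfrac{\eta_k}2\norm{A(u-u^k)}^2\\
&\ge\ip{\lambda^{k+1},A(u-u^k)}-\tfrac{\eta_k}2\norm{r^k}^2,
\end{aligned}
\end{equation}
where the last two expressions differ by $\frac{\eta_k}2\norm{A(u-u^k)-r^k}^2$. In the second subproblem, the terms other than $h$ have gradient $-B^\top\lambda^{k+1}$ at $v^k$. Its optimality condition is therefore
\begin{equation}\label{eq:optv}
h(v)-h(v^k)\ge\ip{\lambda^{k+1},B(v-v^k)}.
\end{equation}
Adding \eqref{eq:optu} and \eqref{eq:optv}, and using $A(u-u^k)+B(v-v^k)=r^k-r(x)$, we obtain
\[
\Lc(x,\lambda^{k+1})\ge\Lc(x^k,\lambda^{k+1})-\tfrac{\eta_k}2\norm{r^k}^2=e_k,
\]
which is \eqref{eq:key}.\qed

\section{Appendix: The necessity of the corrections}\label{app:ex}

The proofs above do not depend on this appendix. Each example has compact $\Uc$ and $\Vc$, satisfies the Slater condition, and has a unique multiplier $\lambda^\star$.

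\begin{example}[Constants, momentum and step-size]\label{ex:main}
For $s\ge0$, $\theta\in[0,1)$ and $\delta>0$, consider the scalar problem with $A=B=c=\gamma=1$, $\Uc=[0,1+\delta]$, $\Vc=\{0\}$, $h=0$, and
\[
g(u)=(2+\theta)su,\qquad p(u)=(1-\theta)su+\tfrac12u^2,\qquad\lambda^0=2s.
\]
Then $L=1$, $\lambda^\star=f^\star=(2+\theta)s$, $R=\theta s$ and $D=p(1+\delta)$. The first subproblem minimizes $(3s-\hat\lambda^i)u+\frac12u^2$, so $x^i=0$ and $r^i=1$ as long as $\hat\lambda^i-\lambda^0\le s$. If this holds for all $i\le k$, then
\begin{equation}\label{eq:stall}
\norm{r(\bar x^k)}=1\qquad\text{and}\qquad|f(\bar x^k)-f^\star|=\lambda^\star.
\end{equation}

\emph{(a) The constant $8$ under the root in \eqref{eq:th2} is the best possible, in both estimates.} While the residuals equal $1$, Algorithm~\ref{alg:acc} has $z^{i+1}-\lambda^0=\sum_{j\le i}t_j=t_i^2$. By \eqref{eq:z}, the numbers $s_i:=\lambda^{i+1}-\lambda^0$ then satisfy $t_i^2s_i=t_{i-1}^2s_{i-1}+t_i^3$. Thus
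\[
s_i=\frac{\sum_{j\le i}t_j^3}{\sum_{j\le i}t_j},\qquad\hat\lambda^i-\lambda^0=s_i-1.
\]
The sequence given by this formula is increasing, and $s_i\sim i^2/8$ because $t_j\sim j/2$. Take $s=s_k$ and $\delta=1/k$, so that \eqref{eq:stall} holds. Now replace $8$ under the root by any $C\in[0,8)$, such as the printed $C=4$. As $k\to\infty$,
\[
\rho_k\to\theta+\sqrt{\frac{C(1-\theta)}8},\qquad \frac{2L\norm{\lambda^0}^2}{\gamma(k+1)(k+2)}+\gamma D=\big(2-\theta+o(1)\big)s.
\]
For a small fixed $\theta>0$ and large $k$, the first quantity is less than $1$ and the second is less than $\lambda^\star$. Both estimates then contradict \eqref{eq:stall}.

\emph{(b) The constant $2$ under the root in \eqref{eq:th1} cannot be lowered uniformly in $k$.} For $s=0$ and $k=0$, the feasibility gap is $1$. With $C<2$ in place of $2$, the bound is $(1+\delta)\sqrt{C/2}$, which is less than $1$ for small $\delta$.

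\emph{(c) The printed momentum term does not give \eqref{eq:th2}.} With $\lambda^{i+1}-\hat\lambda^i$ in Step 2, we have $\hat\lambda^{i+1}\le\hat\lambda^i+2$ while $r^i=1$. So \eqref{eq:stall} holds for $s=2k$, $\theta=0$ and $\delta=1$, whereas $\rho_k=\mathcal{O}(k^{-1/2})$.

\emph{(d) Arbitrarily small step-sizes do not give \eqref{eq:th2}.} With $\eta_i\equiv1/s_k\le1$, \eqref{eq:stall} holds for $s=\delta=1$ and $\theta=0$, whereas $\rho_k=\mathcal{O}(1/k)$.
\end{example}

\begin{example}[The averaged $v$-iterate]\label{ex:select}
Let $\Uc=\Vc=[-1,1]$, $g=h=0$, $p(u)=\frac12u^2$, $A=B=1$ and $c=\lambda^0=0$. All iterates and multipliers vanish. The point $\tilde v^k=1$ minimizes $h(v)-\ip{\lambda^{k+1},Bv}$ over $\Vc$, but averaging it in place of $v^k$ gives feasibility gap $1$ for every $k$.
\end{example}

\begin{example}[The choice $\gamma=\epsilon/D$]
Fix $\epsilon>0$. For $\delta\in(0,1]$, let $\Uc=\{0\}\times[0,\delta]$ and $p(u)=u_2/\delta+\frac12\norm{u}^2$, so that $D=1+\delta^2/2$. With $\gamma=\epsilon/D$, let
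\[
g(u)=-\frac{\gamma u_2}{\delta},\quad h(v)=v,\quad\Vc=\Big[-\frac1\gamma,\frac1\gamma\Big],\quad A=(1\ \ 0),\quad B=1,\quad c=0,\quad\lambda^0=2.
\]
Then $L=1$, $f^\star=-\gamma$, $\lambda^\star=1$, and $R_0=9$ in Theorem~\ref{th:acc}. Algorithm~\ref{alg:acc} gives $u^k=0$ for all $k$, $v^0=1/\gamma$, and $\hat\lambda^k=1$, $v^k=0$ for $k\ge1$. Hence
\[
f(\bar x^k)-f^\star=\gamma+\frac1{\gamma t_k^2}\ \longrightarrow\ \epsilon+\frac1{\epsilon t_k^2}>\epsilon\qquad\text{as }\delta\to0.
\]
The number of iterations needed for an $\epsilon$-solution therefore tends to infinity as $\delta\to0$, although $\sqrt{LD}\,R_0/\epsilon$ stays bounded.
\end{example}

\begin{thebibliography}{99}

\bibitem{BT} Beck, A., Teboulle, M.: A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J. Imaging Sci. \textbf{2}(1), 183--202 (2009)

\bibitem{GOSB} Goldstein, T., O'Donoghue, B., Setzer, S., Baraniuk, R.: Fast alternating direction optimization methods. SIAM J. Imaging Sci. \textbf{7}(3), 1588--1623 (2014)

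\bibitem{GW} Grimmer, B., Wang, A.L.: Implicit primal-dual guarantees in unconstrained first-order minimization. arXiv:2607.20875 (2026)

\bibitem{NP} Necoara, I., Patrascu, A.: Iteration complexity analysis of dual first order methods for conic convex programming. arXiv:1409.1462 (2014)

\bibitem{NO} Nedi\'c, A., Ozdaglar, A.: Approximate primal solutions and rate analysis for dual subgradient methods. SIAM J. Optim. \textbf{19}(4), 1757--1780 (2009)

\bibitem{Nes83} Nesterov, Y.: A method of solving a convex programming problem with convergence rate $O(1/k^2)$. Soviet Math. Dokl. \textbf{27}(2), 372--376 (1983)

\bibitem{Nes05} Nesterov, Y.: Smooth minimization of non-smooth functions. Math. Program. \textbf{103}(1), 127--152 (2005)

\bibitem{ST} Sabach, S., Teboulle, M.: Faster Lagrangian-based methods in convex optimization. arXiv:2010.14314 (2020)

\bibitem{TD} Tran-Dinh, Q.: Construction and iteration-complexity of primal sequences in alternating minimization algorithms. arXiv:1511.03305 (2015)

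\bibitem{TC} Tran-Dinh, Q., Cevher, V.: Smooth alternating direction methods for fully nonsmooth constrained convex optimization. arXiv:1507.03734 (2015)

\bibitem{Tseng91} Tseng, P.: Applications of a splitting algorithm to decomposition in convex programming and variational inequalities. SIAM J. Control Optim. \textbf{29}(1), 119--138 (1991)

\bibitem{Tseng08} Tseng, P.: On accelerated proximal gradient methods for convex-concave optimization. Manuscript, University of Washington (2008)

\end{thebibliography}

\end{document}
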